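\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\tne}{\theta^{\mathrm{NE}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fr}{\mathrm F}

\title{Limited-Memory MultiLRSGA without Coercivity:\\ Sharp Stepsizes and Rates for Two and More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that LM--MultiLRSGA, a limited-memory secant version of symplectic gradient adjustment, converges locally and linearly at every equilibrium whose game Jacobian is invertible and has a positive semidefinite symmetric part. The theorem of Foglia, Pisani and Colao requires a positive definite symmetric part, and its correction weight shrinks with the coercivity constant, the memory length and the number of players. Here every weight up to $1/(4L)$ is admissible, where $L$ is the Lipschitz constant of the game gradient. For these weights and fixed memory, we determine the admissible stepsizes and the convergence rate up to constant factors. The answer depends on the number of players. With condition number $\kappa$, the best worst-case iteration count has order $\kappa$ for two players and $\kappa^{4/3}$ for three or more, against $\kappa^2$ for the gradient method. Keeping the diagonal blocks of the correction restores the order $\kappa$ for any number of players. Finally, when the assumptions hold on the whole space, we obtain linear convergence from arbitrary initial points with a sufficiently small stepsize.
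\end{abstract}

\section{Introduction}

In a differentiable game, $h\ge2$ players share a parameter vector $\theta=(\theta_1,\dots,\theta_h)$, and each controls one block:
\begin{equation}\label{eq:game}
\min_{\theta_i\in\R^{d_i}} f_i(\theta_1,\dots,\theta_h),\qquad i=1,\dots,h .
\end{equation}
Let $F=(\nabla_{\theta_1}f_1,\dots,\nabla_{\theta_h}f_h)$, and split its Jacobian at a Nash equilibrium $\tne$ into symmetric and antisymmetric parts, $H^*=S^*+A^*$. As in \cite{vater,multi}, we call the equilibrium \emph{stable} if $H^*$ is invertible and $S^*\succeq0$. Nondegenerate bilinear zero-sum games have such an equilibrium, with $S^*=0$, and the gradient method diverges on them.

Several methods address this failure by correcting the gradient with an antisymmetric matrix. SGA \cite{balduzzi} uses the antisymmetric part of the true Jacobian. LRSGA \cite{vater} and MultiLRSGA \cite{multi} use dense Broyden approximations, and converge near a stable equilibrium if the initial matrices are close to the true Jacobian. LM--LRSGA \cite{lm} and LM--MultiLRSGA \cite{source} keep only $\ell+1$ secant pairs. The latter is the first phase of the multi-objective optimizer of Foglia, Pisani and Colao.

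A matrix of rank $\ell+1$ cannot approximate an invertible Jacobian in high dimension, so the full-memory arguments do not apply to these last two methods. The closest earlier result is Theorem~1 of \cite{source}, which follows the analysis of \cite{lm}. It gives local linear convergence for $C^3$ losses under the coercivity assumption $S^*\succ0$. Its proof restricts the correction weight to
\[
\tau\le\frac{\lambda_{\min}(S^*)}{(h-1)(\ell+1)\,\|H^*\|\max_iL_i},
\]
where $L_i$ is a Lipschitz constant of $\nabla_{\theta_i}f_i$. The correction enters that proof only as an error term, so the guarantee is that of the uncorrected gradient method. A finer description of the stepsize region is left there as future work.

\paragraph{Main Contributions.}
We show that the limited-memory correction itself produces convergence. Theorem~\ref{thm:local} covers every stable equilibrium, $C^2$ losses and every $0<\tau\le1/(4L)$, with no initial information on the Jacobian. Its constants do not depend on the dimension or on $h$. Theorem~\ref{thm:global} treats arbitrary initial points. Our second contribution is a matching lower bound, Theorem~\ref{thm:lower}, which separates two players from three. Table~\ref{tab} lists the consequences. Its second and fourth rows have the order obtained for extragradient and optimistic gradient in \cite{azizian}. The order $\kappa$ is also that of the first-order lower bounds in \cite{azizian,ibrahim}.

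\begin{table}[h]
\centering
\caption{Local worst-case iteration counts, with the logarithm of the accuracy omitted, for fixed $\ell$ and the best choice of stepsize $\eta>0$ and weight $\tau\le1/(4L)$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & $S^*\succeq\mu I$, $\kappa=L/\mu$ & $S^*\succeq0$, $\chi=L/\sigma_{\min}(H^*)$\\
\midrule
Argument of \cite{source} & $O(\kappa^2)$ & not covered\\
This paper, $h=2$ & $\Theta(\kappa)$ & $\Theta(\chi^2)$\\
This paper, $h\ge3$ & $\Theta(\kappa^{4/3})$ & $\Theta(\chi^4)$\\
This paper, diagonal blocks kept, any $h$ & $O(\kappa)$ & $O(\chi^2)$\\
\bottomrule
\end{tabular}
\end{table}

The proof borrows three ideas. The product formula for the Broyden error is classical \cite{bdm}. The use of $\|F\|^2$ as an energy is familiar from the analysis of extragradient \cite{gorbunov}. Adding a cross term to an energy whose dissipation degenerates is the hypocoercivity method \cite{villani}. It was applied to min-max gradient dynamics in \cite{anlu}; see also \cite{wang}. In those works the dissipation comes from the curvature of the game. Here it is created by the secant correction and depends nonlinearly on the iterate.

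Section~\ref{sec:method} recalls the method and states the convergence theorems. Section~\ref{sec:lower} proves the lower bounds on two families of quadratic games, and Section~\ref{sec:conclusion} lists what remains open. The convergence proofs are in Appendix~\ref{app}.

\section{Method}\label{sec:method}

Let $d=\sum_id_i$, let $\Omega\subset\R^d$ be open and convex, and let $f_i\in C^2(\Omega)$. We assume that $F$ is $L$-Lipschitz on $\Omega$ and write $H(\theta)=DF(\theta)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_\Fr$ the Frobenius norm. Let $P_i$ be the orthogonal projection onto block $i$, let $Q_i=I-P_i$, and set
\[
\Pi X=\frac12\sum_{i\ne j}P_i(X-X^\top)P_j .
\]
This is the Frobenius-orthogonal projection onto the antisymmetric matrices with zero diagonal blocks. Taking the block-diagonal part does not increase the spectral norm, so
\[
\|\Pi X\|\le\min\{2\|X\|,\ \|X\|_\Fr\}.
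\]

For $0\le\mu\le\sigma\le L$ with $\sigma>0$, let $\cH(\mu,\sigma,L)$ be the set of matrices $H$ whose symmetric part $S$ and antisymmetric part $A$ satisfy
\[
P_iAP_i=0\ \text{ for all } i,\qquad S\succeq\mu I,\qquad \sigma\|x\|\le\|Hx\|\le L\|x\|\ \text{ for all }x .
\]
The first condition holds for every game Jacobian and gives $\Pi H=A$. Thus the Jacobian at any stable equilibrium belongs to one of these sets, possibly with $\mu=0$.

\subsection{Limited-memory MultiLRSGA in normalized form}

Fix $\ell\ge1$ and put $m=\ell+1$. Write $F_k=F(\theta^k)$, $s^t=\theta^{t+1}-\theta^t$, $y^t=F_{t+1}-F_t$, and
\[
u_t=-\frac{s^t}{\|s^t\|},\qquad z_t=-\frac{y^t}{\|s^t\|},\qquad V_t=I-u_tu_t^\top .
\]
Stacking the playerwise matrices of \cite{source}, including their rank-one base term, gives
\begin{equation}\label{eq:method}
M_k=\sum_{t=k-m}^{k-1}z_tu_t^\top V_{t+1}\cdots V_{k-1},\qquad K_k=\Pi M_k,\qquad
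\theta^{k+1}=\theta^k-\eta(I-\tau K_k)F_k .
\end{equation}
The matrix $K_k$ is called $\overline A_k^{(\ell)}$ in \cite{source}, where the first $m$ steps are not specified. We use the pairs that are available, by setting $u_t=z_t=0$ for $t<0$. In particular $K_0=0$. The method stops if $F_k=0$.

Two elementary facts will be used repeatedly. First, let $T_k=V_{k-m}\cdots V_{k-1}$. Since $u_tu_t^\top=I-V_t$, a telescoping sum shows that, for every matrix $X$,
\begin{equation}\label{eq:tele}
M_k=X(I-T_k)+\sum_{t=k-m}^{k-1}(z_t-Xu_t)u_t^\top V_{t+1}\cdots V_{k-1}.
\end{equation}
Second, let
\[
x_k=F_k/\|F_k\|,\qquad v_k=(I-\tau K_k)x_k,\qquad \nu_k=\|v_k\| .
\]
Antisymmetry gives $\nu_k\ge1$, so $u_k=v_k/\nu_k$ is the projection of $v_k$ onto the unit ball. This projection is nonexpansive, and hence
\begin{equation}\label{eq:norm}
\|u_k-x_k\|\le\|v_k-x_k\|\le\tau\|K_k\|,\qquad \|u_{k+1}-u_k\|\le\|v_{k+1}-v_k\| .
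\end{equation}

\subsection{Stepsize region and convergence rate}

Set $p=2$ if $h=2$ or all blocks are one-dimensional, and $p=3$ otherwise. Define
\begin{equation}\label{eq:Gamma}
\rho(\omega)=\mu+\frac{\tau\omega^p}{L^{p-2}},\qquad
\Gamma=\min_{\sigma\le\omega\le L}\frac{\rho(\omega)}{\omega^2}.
\end{equation}
Informally, $\rho(\omega)$ is the worst-case damping of a rotation with frequency $\omega$, and it must exceed the amplification $\eta\omega^2$ caused by the explicit step. For $p=2$ we have $\Gamma=\tau+\mu/L^2$. For $p=3$, $\Gamma$ lies between
\begin{equation}\label{eq:Gamma3}
\max\Bigl\{\frac{\mu}{L^2},\ \Bigl(\frac{\mu\tau^2}{L^2}\Bigr)^{1/3},\ \frac{\tau\sigma}{L}\Bigr\}
\end{equation}
and twice this number. The lower estimate uses $a+b\ge a^{1/3}b^{2/3}$. For the upper estimate, take the point of $[\sigma,L]$ nearest to $(\mu L/\tau)^{1/3}$.

\begin{theorem}[Local linear convergence without coercivity]\label{thm:local}
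There are absolute constants $c,C>0$ with the following property. Let $F(\tne)=0$ and $H^*=H(\tne)\in\cH(\mu,\sigma,L)$, and let
\[
0<\tau\le\frac1{4L},\qquad 0<\eta\le c\min\Bigl\{\Gamma,\frac1{mL}\Bigr\}.
\]
Choose $R>0$ so that $B_R(\tne)\subset\Omega$ and $\|H(\theta)-H^*\|\le c\rho(\sigma)/m^2$ on this ball. If $\|\theta^0-\tne\|\le cR\sigma/L$, then the iterates \eqref{eq:method} stay in $B_R(\tne)$ and
\[
\frac\sigma2\|\theta^k-\tne\|\le\|F_k\|\le Ce^{-c\eta\rho(\sigma)k}\|F_0\|,\qquad k\ge0 .
\]
\end{theorem}

For quadratic games on $\R^d$ the radius $R$ is arbitrary, so every initial point is allowed. For nonlinear games the same is true with a smaller stepsize.

\begin{theorem}[Arbitrary initial points]\label{thm:global}
Let $\Omega=\R^d$ and $H(\theta)\in\cH(\mu,\sigma,L)$ for all $\theta$. Then $F$ has a unique zero $\tne$. For every $\ell\ge1$, $0<\tau\le1/(4L)$ and $B>0$ there is $\bar\eta>0$ such that, if $0<\eta\le\bar\eta$ and $\|F_0\|\le B$, then
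\[
\sigma\|\theta^k-\tne\|\le\|F_k\|\le Ce^{-c\eta(\mu+\tau\sigma^4/L^2)k}\|F_0\|,\qquad k\ge0,
\]
with absolute constants $c,C>0$.
\end{theorem}

The exponent $p=3$ comes from deleting the diagonal blocks of $M_k-M_k^\top$. The matrix $A^*$ has no such blocks, but it is better in the worst case to keep them in its approximation.

\begin{corollary}[Keeping the diagonal blocks]\label{cor:split}
If $K_k$ is replaced by $\frac12(M_k-M_k^\top)$ in \eqref{eq:method}, then Theorem~\ref{thm:local} holds with $p=2$ for every $h$.
\end{corollary}

\begin{proof}
Replace player $i$ by $d_i$ scalar players, each with loss $f_i$. This leaves $F$ unchanged and turns $\Pi X$ into $\frac12(X-X^\top)$.
\end{proof}

A step of this variant needs one evaluation of $F$ and the two products $M_kF_k$ and $M_k^\top F_k$. The two-loop recursions of \cite{source} compute these in $O(\ell d)$ operations.

\section{Lower bounds on quadratic games}\label{sec:lower}

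\subsection{Problem setting}

Every $H\in\cH(\mu,\sigma,L)$ defines a game with $F(\theta)=H\theta$, through
$f_i=\frac12\theta_i^\top H_{ii}\theta_i+\sum_{j\ne i}\theta_i^\top H_{ij}\theta_j$.
Fix $h,\ell,\mu,\sigma,L$ and let
\[
q(\eta,\tau)=\sup\ \limsup_{k\to\infty}\|F_k\|^{1/k},
\]
where the supremum runs over all such $h$-player games, with any block dimensions, and over all initial points. In this section $p=\min\{h,3\}$, and $C_\ell$ denotes constants that depend only on $\ell$. The iteration is homogeneous in $\theta^0$, so $q>1$ means divergence from points arbitrarily close to the equilibrium.

Replacing $(F,\eta,\tau)$ by $(F/L,\eta L,\tau L)$ does not change the iterates, so we take $L=1$ and $0<\tau\le1/4$ in the examples. We may also use fewer than $h$ players. Indeed, an additional scalar player with loss $\theta_i^2/2$ who starts at zero stays there and does not affect the others.

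For $\omega\in[\sigma,1]$, put $\beta=\sqrt{\omega^2-\mu^2}$ and $\lambda=\mu+\mathrm i\beta$. Both examples use the identity
\begin{equation}\label{eq:lin}
F_{k+1}=(I-\eta H)F_k+\eta\tau HK_kF_k
\end{equation}
to prove a bound of the form
\begin{equation}\label{eq:gamma}
q(\eta,\tau)\ge|1-\eta\lambda|-\eta\omega\gamma .
\end{equation}

\subsection{Example 1: a rotation shared by two players}

\begin{lemma}[Planar game]\label{lem:ex1}
For $h\ge2$ and $\eta>0$, the bound \eqref{eq:gamma} holds with $\gamma=3\tau\omega$.
\end{lemma}

\begin{proof}
Take two scalar players and $H=\mu I+\beta J$, where $J$ is the rotation by $\pi/2$. By \eqref{eq:tele}, $K_k=\beta J-\Pi(HT_k)$, so $\|K_k\|\le3\omega$. Now \eqref{eq:lin} gives $\|F_{k+1}\|\ge(|1-\eta\lambda|-3\eta\tau\omega^2)\|F_k\|$.
\end{proof}

\subsection{Example 2: a rotation concentrated on one of three players}

Two strongly coupled players can induce a slow rotation that takes place almost entirely in the block of a third. The projection $\Pi$ then discards most of the secant information about it.

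\begin{lemma}[Three-player game]\label{lem:ex2}
Let $h\ge3$, $b=1/(64m^2)$, $\omega\le b/16$ and $0<\eta\le8$. Then \eqref{eq:gamma} holds with $\gamma=\tau\omega^2/b^2$.
\end{lemma}

\begin{proof}
Give each of three players the space $\R^2\cong\mathbb C$. Put $\zeta=\sqrt{\omega/b}\le1/4$ and
\[
G=\begin{pmatrix}0&g&g\\ g&0&g'\\ g&g'&0\end{pmatrix},\qquad
g=\frac{\beta}{2\zeta},\qquad g'=\beta-\frac{\beta}{2\zeta^2}.
\]
Since $\beta\le b\zeta^2$, we have $|g|,|g'|\le b/2$, and so $\|G\|\le b$. The vector $(1,\zeta,\zeta)$ is an eigenvector of $G$ with eigenvalue $\beta$. Let $E$ be its complex span, let $P_E$ be the orthogonal projection onto $E$, and define the real $6\times6$ matrix
\[
H=\mu P_E+b(I-P_E)+\mathrm iG .
\]
Its antisymmetric part is $\mathrm iG$, which has zero diagonal blocks. The matrix $H$ is normal and acts on $E$ as multiplication by $\lambda$. Its eigenvalues on $E^\perp$ have real part $b$ and modulus at most $\sqrt2\,b$. Hence $H\in\cH(\mu,\sigma,1)$. Since $\eta b\le1/2$, the norm of $I-\eta H$ on $E^\perp$ is at most
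\[
(1-2\eta b+2\eta^2b^2)^{1/2}\le1-\eta b/2 .
\]
Note also that $\|Q_1P_E\|\le\sqrt2\,\zeta$.

Write $x=x^E+x^\perp$ for the decomposition along $E$ and $E^\perp$, and start from $0\ne\theta^0\in E$. We prove by induction that
\begin{equation}\label{eq:cone}
F_k\ne0,\qquad \|F_k^\perp\|\le\zeta^3\|F_k^E\|,\qquad \|K_k\|\le\zeta^3/8 .
\end{equation}
This holds for $k=0$. Suppose that it holds up to time $k$. By \eqref{eq:norm}, $\|u_t^\perp\|\le2\zeta^3$ for $t\le k$. Since $z_t=Hu_t$, it follows that
\[
\|Q_1u_t\|\le2\zeta,\qquad \|z_t\|\le2b\zeta^2,\qquad \|Q_1z_t\|\le5b\zeta^3 .
\]
The matrix $M_{k+1}$ is a sum of at most $m$ terms $z_t\xi_t^\top$ with $\xi_t=V_k\cdots V_{t+1}u_t$. We have $\|\xi_t\|\le1$. Each factor $V_j$ changes the $Q_1$-component by at most $2\zeta$, so $\|Q_1\xi_t\|\le2m\zeta$. As $\Pi(P_1XP_1)=0$ for every $X$,
\[
\|K_{k+1}\|\le\sum_t\bigl(\|Q_1z_t\|+\|z_t\|\|Q_1\xi_t\|\bigr)\le m(5+4m)b\zeta^3\le\zeta^3/8 .
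\]

Next, $\|F_k\|\le\sqrt2\|F_k^E\|$ and $\|Q_1F_k\|\le2\zeta\|F_k^E\|$. The identity $K_k=Q_1K_k+P_1K_kQ_1$ therefore gives
\[
\|P_EK_kF_k\|\le\|K_k\|\bigl(\sqrt2\,\zeta\|F_k\|+\|Q_1F_k\|\bigr)\le\zeta^4\|F_k^E\| .
\]
Projecting \eqref{eq:lin} onto the two subspaces, we obtain
\begin{align*}
\|F_{k+1}^\perp\|&\le\Bigl(1-\frac{\eta b}2+\frac{\eta b}{16}\Bigr)\zeta^3\|F_k^E\|,\\
\|F_{k+1}^E\|&\ge\bigl(|1-\eta\lambda|-\eta\omega\tau\zeta^4\bigr)\|F_k^E\|\ge\Bigl(1-\frac{\eta b}8\Bigr)\|F_k^E\| .
\end{align*}
This proves \eqref{eq:cone} at time $k+1$. The last line also gives \eqref{eq:gamma} with $\gamma=\tau\zeta^4$.
\end{proof}

\subsection{Sharpness of the stepsize region and of the rate}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $0<\tau\le1/(4L)$ and $\eta>0$. Then
\[
q(\eta,\tau)\ge1-C_\ell\,\eta\rho(\sigma),
\qquad\text{and}\qquad
q(\eta,\tau)>1\quad\text{if }\eta\ge C_\ell\,\Gamma .
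\]
\end{theorem}

\begin{proof}
Take $L=1$. Squaring shows that the right side of \eqref{eq:gamma} exceeds $1$ exactly when
\begin{equation}\label{eq:div}
\eta\omega^2(1-\gamma^2)>2(\mu+\omega\gamma).
\end{equation}
If $\eta>8$, Lemma~\ref{lem:ex1} with $\omega=1$ gives $q>1$, and both claims hold.

Let $\eta\le8$. Use Lemma~\ref{lem:ex2} when $h\ge3$ and $\omega\le b/16$, and Lemma~\ref{lem:ex1} otherwise. For every $\omega\in[\sigma,1]$ this gives \eqref{eq:gamma} with $\gamma\le\min\{3/4,C_\ell\tau\omega^{p-1}\}$. The first claim follows by taking $\omega=\sigma$, since $|1-\eta\lambda|\ge1-\eta\mu$. The second follows from \eqref{eq:div} by taking a minimizer $\omega$ in \eqref{eq:Gamma}.
\end{proof}

\begin{corollary}[Best worst-case rate]\label{cor:best}
Up to factors depending only on $\ell$, the supremum of $1-q(\eta,\tau)$ over $\eta>0$ and $0<\tau\le1/(4L)$ equals $\Gamma\rho(\sigma)$ evaluated at $\tau=1/(4L)$.
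\end{corollary}

\begin{proof}
Both $\Gamma$ and $\rho(\sigma)$ increase with $\tau$, so Theorem~\ref{thm:lower} bounds the supremum from above. Since $\Gamma\le5/(4L)$, Theorem~\ref{thm:local} applies with $\eta=c\Gamma/(2m)$ and bounds it from below.
\end{proof}

Taking $\sigma=\mu$ or $\mu=0$, and using \eqref{eq:Gamma3} when $h\ge3$, gives the two middle rows of Table~\ref{tab}.

\begin{remark}[Larger weights]\label{rem:large}
For $h\ge3$, no choice of $\tau$ attains the order $\kappa$. Let $L=1$, $\sigma=\mu\le1/2$ and $\tau>1/4$, and suppose that $q<1$. In Example~1 with $\omega=1$, the matrix $HT_k$ has rank at most one for $k\ge1$. Thus $K_k=a_kJ$ with $a_k\ge\beta-1/2\ge1/4$, and $\|F_{k+1}\|\ge(\eta\tau/4-1)\|F_k\|$. This forces $\eta\tau\le8$.

If $4\tau\mu>1$, then $\eta\le32\mu$. Otherwise, Theorem~\ref{thm:lower} for the subclass $\cH(\mu,\mu,1/(4\tau))$ gives $\eta^3\le C_\ell\mu\tau^4$. In both cases $\eta\le C_\ell\mu^{1/7}$. Finally, the game $H=\mu I$ has $K_k=0$ for all $k$, so $1-q\le\eta\mu\le C_\ell\kappa^{-8/7}$.
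\end{remark}

\section{Conclusion}\label{sec:conclusion}

LM--MultiLRSGA converges linearly near every stable Nash equilibrium, even though its secant matrices need not approximate the Jacobian. For fixed memory and $\tau\le1/(4L)$, the largest admissible stepsize has order $\Gamma$ and the decay per step has order $\eta\rho(\sigma)$. Three players are provably harder than two for this method, and keeping the diagonal blocks of the correction removes the gap.

Some questions remain open. We have not shown that the restriction $\eta\le c/(mL)$ is necessary as the memory grows. For $\tau>1/(4L)$ we have only the lower bound of Remark~\ref{rem:large}. Like the theorem of \cite{source}, our results concern exact secant pairs and do not cover the stochastic moving-average variant.

\appendix
\section{Limited-memory MultiLRSGA: dissipation and convergence theory}\label{app}

The argument rests on the identity $\ip{z}{\Pi(zu^\top)u}=\|\Pi(zu^\top)\|_\Fr^2$, which shows that a correction built from the current secant pair is dissipative. We first compare $K_k$ with this ideal correction. We then bound the dissipation from below, at a single step and on average.

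We rescale to $L=1$, so that $\|z_t\|\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume that $F_0\ne0$, $0<\eta,\tau\le1/4$ and $0\le\varepsilon\le m^{-2}$. Lemmas~\ref{lem:bound}--\ref{lem:avg} and Proposition~\ref{prop:energy} are proved under the following hypothesis on the first $n$ steps.

\begin{quote}
$(\mathrm H_n)$ The points $\theta^0,\dots,\theta^n$ lie in $\Omega$. For each $0\le k<n$ there is $H_k=S_k+A_k\in\cH(\mu,\sigma,1)$ such that $\|z_t-H_ku_t\|\le\varepsilon$ for $k-m\le t\le k$.
\end{quote}

In the normalized variables, the iteration gives
\begin{equation}\label{eq:step}
F_{k+1}=\|F_k\|\,(x_k-\eta\nu_kz_k).
\end{equation}
We use the notation
\[
\delta_t=\|u_{t+1}-u_t\|,\qquad N_k=\Pi(z_ku_k^\top),\qquad e_k=\|N_k-K_k\|_\Fr,
\]
\[
D_k=\bigl(\ip{u_k}{S_ku_k}+\|N_k\|_\Fr^2+\|K_k\|_\Fr^2+\varepsilon^2\bigr)^{1/2}.
\]
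By our convention for negative indices, $\delta_{-1}=1$ and $\delta_t=0$ for $t<-1$.

\paragraph{Uniform control of the correction.}
The first lemma removes the factor $(h-1)(\ell+1)$ from the bound on $K_k$ in \cite{source}.

\begin{lemma}[Size and variation of the correction]\label{lem:bound}
For $0\le k\le n$ we have $F_k\ne0$, $\|K_k\|\le4$ and $\nu_k\le\|I-\tau K_k\|\le\sqrt2$. For $0\le k<n$,
\begin{align}
\|x_{k+1}-x_k\|&\le2\sqrt2\,\eta\|z_k\|,\label{eq:dx}\\
\delta_k&\le\tfrac14(\delta_{k-1}+\delta_{k-m})+4\eta\|z_k\|+\tfrac12m\varepsilon .\label{eq:delta}
\end{align}
\end{lemma}

\begin{proof}
For $k<n$, identity \eqref{eq:tele} gives
\begin{equation}\label{eq:ME}
\|M_j-H_k(I-T_j)\|_\Fr\le m\varepsilon,\qquad j\in\{k,k+1\}.
\end{equation}
Hence $\|K_j\|\le\|A_k\|+2\|H_kT_j\|+m\varepsilon\le4$. By antisymmetry, $\|I-\tau K_j\|^2\le1+16\tau^2\le2$. Equation \eqref{eq:step} then shows inductively that $\|F_{k+1}\|\ge(1-\sqrt2\eta)\|F_k\|>0$. It also gives \eqref{eq:dx}, because $\|a/\|a\|-x\|\le2\|a-x\|$ for a unit vector $x$ and $a\ne0$.

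From $V_{k-m}T_{k+1}=T_kV_k$ we obtain
\[
T_{k+1}-T_k=u_{k-m}u_{k-m}^\top T_{k+1}-T_ku_ku_k^\top .
\]
Since $V_tu_t=0$, both $\|V_{t+1}u_t\|$ and $\|V_tu_{t+1}\|$ are at most $\delta_t$. The first factor of $T_{k+1}$ is $V_{k-m+1}$, and the last factor of $T_k$ is $V_{k-1}$. Thus $\|T_{k+1}-T_k\|_\Fr\le\delta_{k-m}+\delta_{k-1}$, and \eqref{eq:ME} yields
\[
\|K_{k+1}-K_k\|\le\delta_{k-m}+\delta_{k-1}+2m\varepsilon .
\]
By \eqref{eq:norm}, $\delta_k\le\sqrt2\|x_{k+1}-x_k\|+\tau\|K_{k+1}-K_k\|$. This proves \eqref{eq:delta}.
\end{proof}

\begin{lemma}[Tracking of the current pair]\label{lem:track}
With all sums over $0\le k<n$,
\[
\sum e_k^2\le C\Bigl(m+\eta^2\sum\|z_k\|^2+\eta^2m^2\sum\|z_k\|^4+nm^4\varepsilon^2\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\alpha_t=\|z_t\|$ for $0\le t<n$ and $\alpha_t=0$ otherwise. Write $|\cdot|_r$ for the $r$-norm of a sequence. Define $g_t=0$ for $t<0$, $g_0=1$, and $g_t=\frac14(g_{t-1}+g_{t-m})$ for $t\ge1$. Every partial sum $\Sigma$ of $g$ satisfies $\Sigma\le1+\Sigma/2$, so $|g|_1\le2$. Induction in \eqref{eq:delta} gives
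\begin{equation}\label{eq:conv}
\delta_t\le g_{t+1}+4\eta\,(g*\alpha)_t+m\varepsilon,\qquad t<n .
\end{equation}

By $(\mathrm H_n)$, $\|z_k-z_{k-1}\|\le\delta_{k-1}+2\varepsilon$. The last term of $M_k$ in \eqref{eq:method} is $z_{k-1}u_{k-1}^\top$. The term with index $t\le k-2$ has Frobenius norm at most $\alpha_t\|V_{t+1}u_t\|\le\alpha_t\delta_t$. Therefore
\[
e_k\le\|z_ku_k^\top-M_k\|_\Fr\le2\delta_{k-1}+2\varepsilon+\sum_{t=k-m}^{k-2}\alpha_t\delta_t .
\]
By \eqref{eq:conv} and $\alpha_t\le1$,
\[
\alpha_t\delta_t\le g_{t+1}+4\eta\,\alpha_t(g*\alpha)_t+m\varepsilon .
\]
Summation over a sliding window of at most $m$ indices has norm at most $\sqrt m$ from $|\cdot|_1$ to $|\cdot|_2$, and at most $m$ from $|\cdot|_2$ to itself. The inequalities of Young and H\"older give $|g*\alpha|_2\le2|\alpha|_2$ and $|\alpha\,(g*\alpha)|_2\le2|\alpha|_4^2$. Consequently
\[
\Bigl(\sum e_k^2\Bigr)^{1/2}\le4+16\eta|\alpha|_2+2\sqrt m+8\eta m|\alpha|_4^2+(m^2+2m+2)\varepsilon\sqrt n .
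\]
Squaring proves the claim.
\end{proof}

\paragraph{The multi-player dissipation estimate.}
We next identify which quantities $D_k$ controls at a single step.

\begin{lemma}[Pointwise dissipation]\label{lem:point}
Let $0\le k<n$ and $w_k=A_kx_k$, and let $i$ maximize $\|P_ix_k\|$. Then
\begin{gather}
\|z_k-w_k\|+\|Q_iw_k\|+\|Q_ix_k\|\|w_k\|+\max_j|\ip{Q_jx_k}{w_k}|\le CD_k,\label{eq:pa}\\
\|z_k\|^2\le CD_k,\label{eq:pb}\\
\|x_{k+1}-x_k+\eta w_k\|\le C\eta D_k.\label{eq:pc}
\end{gather}
If all blocks are one-dimensional, then also $\|z_k\|\le CD_k$.
\end{lemma}

\begin{proof}
We drop the index $k$. Since $0\preceq S\preceq I$, we have $\|Su\|^2\le\ip u{Su}\le D^2$. By \eqref{eq:norm}, $\|u-x\|\le D$ and $\nu-1\le D$. The decomposition
\[
z-w=(z-Hu)+Su+A(u-x)
\]
gives $\|z-w\|\le3D$. Since $zu^\top-wx^\top=(z-w)u^\top+w(u-x)^\top$, it follows that $\|\Pi(wx^\top)\|_\Fr\le5D$. Using $\ip xw=0$, we compute
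\begin{align}
2\|\Pi(wx^\top)\|_\Fr^2
&=\sum_{j\ne j'}\bigl(\|P_jw\|^2\|P_{j'}x\|^2-\ip{P_jx}w\ip{P_{j'}x}w\bigr)\notag\\
&=\sum_j\|P_jw\|^2\|Q_jx\|^2+\sum_j\ip{P_jx}w^2 .\label{eq:block}
\end{align}
We have $\|Q_jx\|\ge\|Q_ix\|$ for all $j$, and $\|Q_jx\|^2\ge1/2$ for $j\ne i$. Also $\ip{Q_jx}w=-\ip{P_jx}w$. This proves \eqref{eq:pa}. For one-dimensional blocks the expression \eqref{eq:block} equals $\|w\|^2$, which gives the last assertion.

Because $P_iAP_i=0$, we have $\|P_iw\|=\|P_iAQ_ix\|\le\|Q_ix\|$. As $\|w\|\le1$,
\[
\|w\|^2\le\|w\|\|Q_ix\|+\|Q_iw\|\le CD .
\]
Then $\|z\|^2\le\|w\|^2+2\|z-w\|$ proves \eqref{eq:pb}.

Finally, put $a=x-\eta\nu z$, so that $x_{k+1}=a/\|a\|$. We have $\|a-(x-\eta w)\|\le4\eta D$ and $\|x-\eta w\|^2=1+\eta^2\|w\|^2$. Hence
\[
\|x_{k+1}-a\|=\bigl|\|a\|-1\bigr|\le4\eta D+\tfrac12\eta^2\|w\|^2\le C\eta D,
\]
and \eqref{eq:pc} follows.
\end{proof}

\begin{proposition}[Energy inequality]\label{prop:energy}
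If $m\eta$ is at most a sufficiently small absolute constant, then
\[
\log\frac{\|F_n\|^2}{\|F_0\|^2}\le C-\eta\sum_{k=0}^{n-1}\Bigl(\mu+\frac\tau4D_k^2-C\eta\|z_k\|^2-Cm^2\varepsilon\Bigr).
\]
\end{proposition}

\begin{proof}
Fix $k<n$ and drop the index. Applying $I+\tau K$ to $\nu u=(I-\tau K)x$ gives
\[
x=\nu u+\tau\nu Ku+\tau^2K^2x .
\]
Since $\Pi$ is an orthogonal projection and $\Pi K=K$,
\[
2\ip z{Ku}=2\ip NK_\Fr=\|N\|_\Fr^2+\|K\|_\Fr^2-e^2 .
\]
Moreover, $\ip zu\ge\ip u{Su}-\varepsilon$ and $|\ip z{K^2x}|\le\|K\|_\Fr^2$. Using $1\le\nu^2\le2$, $\tau\le1/4$ and $\ip u{Su}\ge\mu$, we obtain
\begin{align*}
2\nu\ip zx&\ge\nu^2\bigl(2\ip u{Su}+\tau\|N\|_\Fr^2+\tau(1-2\tau)\|K\|_\Fr^2-\tau e^2-2\varepsilon\bigr)\\
&\ge\mu+\frac\tau2D^2-2\tau e^2-5\varepsilon .
\end{align*}
By \eqref{eq:step} and $\log(1+t)\le t$,
\[
\log\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le-\eta\Bigl(\mu+\frac\tau2D_k^2-2\tau e_k^2-5\varepsilon-2\eta\|z_k\|^2\Bigr).
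\]
Sum over $k$ and apply Lemma~\ref{lem:track}. By \eqref{eq:pb}, the term $C\tau\eta^2m^2\sum\|z_k\|^4$ is at most $\frac\tau4\sum D_k^2$ when $m\eta$ is small. The bounds $\eta\tau m\le1$ and $m^4\varepsilon^2\le m^2\varepsilon$ handle the remaining terms.
\end{proof}

\paragraph{Dissipation along the trajectory.}
At a single step, \eqref{eq:pb} gives only $D_k^2\ge c\|z_k\|^4$. The loss occurs when $F_k$ is concentrated on one player. A cross term supported near such states improves the exponent on average.

\begin{lemma}[Averaged dissipation]\label{lem:avg}
Suppose that $n\ge1$, $\eta\le1/64$, and $H_k=S+A$ does not depend on $k$. Put $Z=(\frac1n\sum_{k=0}^{n-1}\|z_k\|^2)^{1/2}$. Then
\[
nZ^p\le C\sum_{k=0}^{n-1}D_k^2+\frac C\eta .
\]
\end{lemma}

\begin{proof}
For one-dimensional blocks this follows from the last assertion of Lemma~\ref{lem:point}. We may therefore assume that $h=2$ or $p=3$. Fix $0<\omega\le1/2$ and define
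\[
\phi_j(x)=\max\{\omega-\|Q_jx\|^2,0\},\qquad \psi_j(x)=\ip{Q_jx}{Ax},\qquad W=\sum_j\phi_j\psi_j .
\]
For a unit vector $x$, the inequality $\phi_j(x)>0$ implies $\|P_jx\|^2>1/2$. Thus at most one $\phi_j(x)$ is nonzero, its index is that of the largest block of $x$, and $|W(x)|\le1$.

Let $0\le k\le n-2$. Write $x=x_k$, $x'=x_{k+1}$, $w=Ax$ and $\Delta=x'-x$, and let $i$ be as in Lemma~\ref{lem:point}. By \eqref{eq:pc}, \eqref{eq:dx} and \eqref{eq:pb},
\[
\Delta=-\eta w+\eta r\ \text{ with }\ \|r\|\le CD_k,\qquad \|\Delta\|^2\le8\eta^2\|z_k\|^2\le C\eta^2D_k .
\]
Applying \eqref{eq:pa} at times $k$ and $k+1$ gives, for every $j$,
\[
|\phi_j(x')-\phi_j(x)|\le2|\ip{Q_jx}\Delta|+\|\Delta\|^2\le C\eta D_k,\qquad |\psi_j(x')|\le CD_{k+1}.
\]
At most two indices $j$ satisfy $\phi_j(x')\ne\phi_j(x)$. Therefore
\begin{equation}\label{eq:W}
W(x')-W(x)\ge\phi_i(x)\bigl(\psi_i(x')-\psi_i(x)\bigr)-C\eta D_kD_{k+1}.
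\end{equation}

Put $\xi=Q_iAQ_ix$. If $h=2$, then $Q_i$ projects onto a single block and $\xi=0$. In general $\|\xi\|\le\sqrt\omega$ whenever $\phi_i(x)>0$. In both cases,
\begin{equation}\label{eq:xi}
\phi_i(x)\|\xi\|\le(p-2)\,\omega^{3/2}.
\end{equation}
This is the only place where two players differ from three. Since $P_iAQ_ix=P_iw$,
\[
\nabla\psi_i(x)=Q_iAx-AQ_ix=Q_iw-P_iw-\xi .
\]
The function $\psi_i$ is a quadratic form with $|\psi_i(\Delta)|\le\|\Delta\|^2$. Hence
\begin{align*}
\frac{\psi_i(x')-\psi_i(x)}\eta
&\ge\|w\|^2-2\|Q_iw\|^2+\ip\xi{Q_iw}-(\|w\|+\|\xi\|)\|r\|-8\eta\|z_k\|^2\\
&\ge\tfrac12\|w\|^2-CD_k^2-C\|\xi\|D_k .
\end{align*}
The second line uses \eqref{eq:pa}, together with $\|w\|\|r\|\le\frac14\|w\|^2+\|r\|^2$ and $8\eta\|z_k\|^2\le\frac14\|w\|^2+CD_k^2$. Combining this with \eqref{eq:W} and \eqref{eq:xi},
\[
\tfrac12\phi_i(x)\|w\|^2\le\frac{W(x')-W(x)}\eta+C(D_k^2+D_{k+1}^2)+C(p-2)\omega^{3/2}D_k .
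\]
Since $\omega\le\phi_i(x)+\|Q_ix\|^2$, estimate \eqref{eq:pa} also gives $\omega\|z_k\|^2\le2\phi_i(x)\|w\|^2+CD_k^2$. By Young's inequality,
\[
\omega\|z_k\|^2\le\frac4\eta\bigl(W(x_{k+1})-W(x_k)\bigr)+C(D_k^2+D_{k+1}^2)+(p-2)\omega^3 .
\]
Summing over $k\le n-2$ and adding $\omega\|z_{n-1}\|^2\le1$ yields
\[
n\omega Z^2\le\frac C\eta+C\sum_{k=0}^{n-1}D_k^2+(p-2)n\omega^3 .
\]
This holds for every $\omega\in(0,1/2]$. Take $\omega=1/2$ if $p=2$, and $\omega=Z/2$ if $p=3$ and $Z>0$. The case $Z=0$ is trivial.
\end{proof}

\paragraph{Local convergence.}
Lemma~\ref{lem:bound} already recovers the theorem of \cite{source}, with thresholds that do not depend on $h$ or $\ell$. Let $\mu>0$, $\tau\le\mu/16$ and $\eta\le\mu/4$. Take a ball around $\tne$ on which $\|H-H^*\|\le\min\{\mu/4,m^{-2}\}$. If $\theta^0$ lies in this ball, then by induction
\[
\|\theta^{k+1}-\tne\|^2\le\Bigl(1-2\eta\bigl(\tfrac34\mu-4\tau\bigr)+2\eta^2\Bigr)\|\theta^k-\tne\|^2\le\Bigl(1-\frac{\eta\mu}2\Bigr)\|\theta^k-\tne\|^2 .
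\]
The full parameter range needs the dissipation estimates.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In this proof $c$ is the constant of the theorem, to be chosen small. Put $\varepsilon=c\rho(\sigma)/m^2$. Since $\rho(\sigma)\le\frac54\sigma$, we may assume that $\varepsilon\le\min\{\sigma/2,m^{-2}\}$. On $B_R(\tne)$ we then have
\begin{equation}\label{eq:eb}
\tfrac\sigma2\|\theta-\tne\|\le\|F(\theta)\|\le\|\theta-\tne\| .
\end{equation}

Suppose that $\theta^0,\dots,\theta^n\in B_R(\tne)$ with $n\ge1$. Since $z_t=\int_0^1H(\theta^t+a s^t)u_t\,da$ for $0\le t<n$, hypothesis $(\mathrm H_n)$ holds with $H_k=H^*$, and $\sigma/2\le Z\le1$. Proposition~\ref{prop:energy} and Lemma~\ref{lem:avg} give absolute constants $0<c_1\le1\le C_1$, independent of $c$, such that
\[
\log\frac{\|F_n\|^2}{\|F_0\|^2}\le C_1-\eta n\bigl(\mu+c_1\tau Z^p-C_1\eta Z^2-C_1m^2\varepsilon\bigr).
\]
Let $\omega=\max\{Z,\sigma\}$. Then $\omega\in[\sigma,1]$ and $Z\le\omega\le2Z$, so
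\[
\mu+c_1\tau Z^p\ge\frac{c_1}8\rho(\omega),\qquad \eta Z^2\le c\Gamma\omega^2\le c\rho(\omega),\qquad m^2\varepsilon\le c\rho(\omega).
\]
For $c\le c_1/(32C_1)$ the expression in parentheses is therefore at least $c_1\rho(\sigma)/16$. With $C_0=e^{C_1/2}$,
\begin{equation}\label{eq:final}
\|F_n\|\le C_0e^{-c\eta\rho(\sigma)n}\|F_0\| .
\end{equation}
This also holds for $n=0$.

It remains to show that the next iterate stays in the ball. By \eqref{eq:eb}, $\|F_0\|\le c\sigma R$. Then \eqref{eq:eb}, \eqref{eq:final} and Lemma~\ref{lem:bound} give
\[
\|\theta^{n+1}-\tne\|\le\Bigl(\frac2\sigma+\sqrt2\,\eta\Bigr)\|F_n\|\le3C_0cR<R
\]
for small $c$. Induction on $n$ completes the proof.
\end{proof}

\paragraph{Convergence from arbitrary initial points.}
We use Hadamard's theorem \cite[Section~5.3]{ortega}: a $C^1$ map of $\R^d$ into itself whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism onto $\R^d$.

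\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Hadamard's theorem, $F$ has an inverse on $\R^d$, which is $(1/\sigma)$-Lipschitz. Hence $F$ has a unique zero $\tne$, we have $\sigma\|\theta-\tne\|\le\|F(\theta)\|$, and $\|z_k\|\ge\sigma$ for all $k\ge0$.

Under $(\mathrm H_n)$, estimate \eqref{eq:pb} gives $D_k^2\ge c\sigma^4$. Take $\varepsilon=c_2\tau\sigma^4/m^2$ and $\eta\le c_2\tau\sigma^4/m$, with a small absolute constant $c_2$. Proposition~\ref{prop:energy} then shows that $(\mathrm H_n)$ implies
\begin{equation}\label{eq:glob}
\|F_k\|\le C_0e^{-c\eta(\mu+\tau\sigma^4)k}\|F_0\|,\qquad 0\le k\le n,
\end{equation}
with an absolute constant $C_0$.

We verify $(\mathrm H_n)$ by induction, with $H_k=H(\theta^k)$. The case $n=0$ is immediate. If $(\mathrm H_n)$ holds, then \eqref{eq:glob} and Lemma~\ref{lem:bound} give
\[
\|\theta^t-\tne\|\le C_0B/\sigma,\qquad \|s^t\|\le\sqrt2\,\eta C_0B,\qquad 0\le t\le n .
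\]
All the segments $[\theta^t,\theta^{t+1}]$ with $0\le t\le n$ thus lie in the closed ball of radius $2C_0B/\sigma$ around $\tne$, on which $H$ is uniformly continuous. Those with $t\ge n-m$ lie within distance $\sqrt2\,m\eta C_0B$ of $\theta^n$. There is consequently $\bar\eta>0$, independent of $n$, such that $\|H-H(\theta^n)\|\le\varepsilon$ on these segments whenever $\eta\le\bar\eta$. Integrating along them gives $\|z_t-H(\theta^n)u_t\|\le\varepsilon$ for $n-m\le t\le n$, which is $(\mathrm H_{n+1})$. Thus \eqref{eq:glob} holds for all $k$.
\end{proof}

\end{document}
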